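\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dP}{d_{\mathrm{Pro}}}
\newcommand{\Part}[1]{\par\smallskip\textit{\underline{Part #1}}:}
\newenvironment{pf}[1]{\par\medskip\textbf{Proof of #1:}}{\hfill$\Box$\par}

\title{Qualitative Robustness of Support Vector Machines\\ with Unbounded Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Support vector machines with a bounded kernel are known to be qualitatively robust, whereas unbounded kernels are commonly regarded as non-robust. This article determines exactly which continuous kernels give qualitatively robust classifiers. The criterion is that the functions in the reproducing kernel Hilbert space can be approximately truncated within that space. We prove that the exponential kernel on $\R^d$ meets the criterion. Its support vector machines are therefore qualitatively robust at every distribution, without any moment condition. For dot product kernels with log-concave coefficients, robustness at all compactly supported distributions holds if and only if the kernel grows \emph{at least} exponentially on the diagonal. In regression with unbounded outputs, on the other hand, a bounded kernel is necessary.
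\end{abstract}

\noindent AMS Classification numbers: 62G35, 62H30, 46E22

\noindent KEYWORDS: Classification, support vector machines, qualitative robustness, unbounded kernels, maxbias

\section{Introduction}

In classification and regression, a data set $((x_1,y_1),\dots,(x_n,y_n))\in(\X\times\Y)^n$ is used to learn a function which predicts outputs from inputs. A support vector machine (SVM) does this by solving
\begin{equation}\label{svm}
\min_{f\in H}\ \frac1n\sum_{i=1}^n L\big(x_i,y_i,f(x_i)\big)+\lambda\|f\|_H^2 .
\end{equation}
Here $L$ is a convex loss function, $\lambda>0$ is fixed, and $H$ is the reproducing kernel Hilbert space (RKHS) of a kernel $k$.

Real data contain many small errors and a few gross ones. Hampel (1971) called a sequence of estimators \emph{qualitatively robust} if such errors change its distribution only a little, uniformly in $n$. Cuevas (1988) extended the notion to function-valued estimators. Hable and Christmann (2011) proved that SVMs are qualitatively robust if the loss is Lipschitz continuous and the kernel is continuous and \emph{bounded}. As they note, the last condition excludes both the polynomial kernels and the exponential kernel $\exp\langle x,x'\rangle$ on $\R^d$.

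There is a good reason to expect that the condition cannot be dropped. The influence function at a point $(x,y)$ contains the factor $k(\cdot,x)$, whose norm is $\sqrt{k(x,x)}$; see Christmann and Steinwart (2004, 2007). This suggests that distant inputs are the more dangerous the faster the kernel grows. Accordingly, later work on pairwise learning (Christmann and Zhou, 2016) and on total stability (K\"ohler and Christmann, 2022) also uses bounded kernels. Guo, Xu and Zhang (2023) and Zhang, Xu and Sun (2024) admit unbounded kernels, but their qualitative robustness results restrict the perturbed distributions by moment conditions, which exclude arbitrarily distant outliers. In the literature on data poisoning, Steinhardt, Koh and Liang (2017) bound the effect of contamination by a minimax argument, which we shall borrow. Lu, Kamath and Yu (2023) determine which parameters of a linear model can be reached by contamination. To our knowledge, it has not been asked which kernels give qualitative robustness in Hampel's original sense.

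The aim of this article is to answer that question. For dot product kernels, the answer is the reverse of what the influence function suggests: slow growth destroys robustness and fast growth restores it. The explanation is that, with bounded outputs, a fraction $\varepsilon$ of outliers adds only $O(\varepsilon)$ to the risk of a \emph{bounded} function, wherever the outliers lie. What matters is thus whether $H$ contains enough bounded functions, and a kernel that grows faster can have more of them.

Section \ref{sec-setup} fixes the notation. Section \ref{sec-main} states the characterization (Theorem \ref{thm-main}), its application to the exponential kernel (Theorem \ref{thm-exp}), a criterion at a single distribution (Theorem \ref{thm-local}), the growth threshold (Corollary \ref{cor-dot}) and the order of the maxbias (Proposition \ref{prop-bias}). Section \ref{sec-concl} concludes, and the Appendix contains the proofs.

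We stress that the positive results concern classification and, more generally, bounded outputs. For $\Y=\R$ and distance-based losses, the boundedness and Lipschitz conditions of Hable and Christmann are both necessary, even for robustness at a single distribution (Proposition \ref{prop-regr}).

\section{Unbounded Kernels and Qualitative Robustness}\label{sec-setup}

Throughout, $\X$ is a Polish space, $\Y\subset\R$ is closed, and $k$ is a continuous, possibly unbounded kernel on $\X$. Then the feature map $\Phi(x)=k(\cdot,x)$ is continuous, and the RKHS $H$ is separable and consists of continuous functions. Its norm is denoted by $\|\cdot\|$, and we put
$$H_b=\{g\in H:\ \|g\|_\infty<\infty\}.$$

A loss $L:\X\times\Y\times\R\to[0,\infty)$ is called \emph{admissible} if it is continuous, convex in its last argument, and
\begin{equation}\label{adm}
M(r):=\sup\{L(x,y,t):\ x\in\X,\ y\in\Y,\ |t|\le r\}<\infty\qquad\forall\,r\ge0 .
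\end{equation}
Condition (\ref{adm}) is automatic if $\Y$ is compact and $L$ does not depend on $x$. Lipschitz continuity is not required. An admissible loss is \emph{two-sided} if $\inf_x\sup_yL(x,y,t)\to\infty$ as $|t|\to\infty$. By a \emph{margin loss} we mean $L(x,y,t)=\varphi(yt)$ with $\Y=\{-1,1\}$, where $\varphi\ge0$ is convex, non-increasing, Lipschitz continuous with constant $|\varphi|_1$, and differentiable at $0$ with $a:=-\varphi'(0)>0$. The hinge loss and the logistic loss are examples. Margin losses are admissible and two-sided.

For an admissible loss and a probability measure $P$ on $\X\times\Y$, define
$$\Risk_P(f)=\int L(x,y,f(x))\,dP\in[0,\infty],\qquad F_P(f)=\Risk_P(f)+\lambda\|f\|^2,$$
$$V(P)=\inf_{f\in H}F_P(f),\qquad V_b(P)=\inf_{g\in H_b}F_P(g).$$
Clearly $V(P)\le V_b(P)\le M(0)$. The risk is convex and, by Fatou's lemma, lower semicontinuous on $H$. Hence $F_P$ has a unique minimizer $f_P$, and
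\begin{equation}\label{strong}
F_P(f)\ \ge\ V(P)+\lambda\|f-f_P\|^2\qquad\forall\,f\in H .
\end{equation}
The \emph{SVM-functional} is $S:P\mapsto f_P$. The \emph{SVM-estimator} $S_n$ maps a data set to the solution of (\ref{svm}), and $S_n(P^n)$ denotes its law under i.i.d.\ sampling from $P$. Let $\dP$ be the Prokhorov metric. The sequence $(S_n)$ is \emph{qualitatively robust at $P$} if, for every $\eta>0$, there is an $\varepsilon>0$ such that
$$\dP(Q,P)<\varepsilon\quad\Rightarrow\quad\sup_{n}\dP\big(S_n(Q^n),S_n(P^n)\big)\le\eta .$$
It is \emph{qualitatively robust} if this holds at every $P$. The \emph{maxbias} is
$$b_P(\varepsilon)=\sup_Q\|f_{(1-\varepsilon)P+\varepsilon Q}-f_P\|,\qquad\varepsilon\in(0,1).$$
In both definitions, $Q$ ranges over all probability measures on $\X\times\Y$.

Finally, let $I_f(x)$ be the closed interval with endpoints $0$ and $f(x)$. We say that $k$ has the \emph{truncation property} if, for every $f\in H$ and every finite Borel measure $\mu$ on $\X$, there are $g_j\in H_b$ such that
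\begin{equation}\label{trunc}
\|g_j-f\|\to0\qquad\text{and}\qquad\int\dist\big(g_j(x),I_f(x)\big)\,\mu(dx)\to0 .
\end{equation}

\section{Main Results}\label{sec-main}

Our first theorem characterizes the robust kernels.

\begin{theorem}\label{thm-main}
For a continuous kernel $k$ on a Polish space, the following statements are equivalent.
\begin{itemize}
\item[(a)] $k$ has the truncation property.
\item[(b)] $(S_n)$ is qualitatively robust for every $\Y$, every admissible loss and every $\lambda>0$.
\item[(c)] $(S_n)$ is qualitatively robust for some margin loss and some $\lambda>0$.
\end{itemize}
\end{theorem}

A bounded kernel satisfies (\ref{trunc}) with $g_j=f$. The unbounded kernel $\min\{x,x'\}$ on $[0,\infty)$ has the norm $\|f\|=\|f'\|_{L_2}$, and satisfies (\ref{trunc}) with $f$ clipped to $[-j,j]$. In a space of entire functions, clipping is impossible, and the next result lies deeper.

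\begin{theorem}\label{thm-exp}
For all $d\in\mathbb N$ and $\gamma>0$, the exponential kernel $\exp(\gamma\langle x,x'\rangle)$ on $\R^d$ has the truncation property. Hence its SVM-estimators are qualitatively robust for every admissible loss and every $\lambda>0$.
\end{theorem}

The theorem covers distributions $P$ with arbitrarily heavy tails, although $k(x,x)=e^{\gamma|x|^2}$. At light-tailed distributions, there is a simpler criterion. The contamination remains unrestricted.

\begin{theorem}\label{thm-local}
Let $L$ be admissible and two-sided, and let $\lambda>0$.
\begin{itemize}
\item[(a)] For every $P$ and every $\varepsilon\in(0,1)$, we have $b_P(\varepsilon)\ge\inf_{g\in H_b}\|f_P-g\|$.
\item[(b)] If $\Risk_P$ is finite on $H$, then $(S_n)$ is qualitatively robust at $P$ if and only if $f_P$ lies in the closure of $H_b$.
\item[(c)] For a margin loss, $(S_n)$ is qualitatively robust at every compactly supported $P$ if and only if $H_b$ is dense in $H$.
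\end{itemize}
\end{theorem}

Density of $H_b$ is strictly weaker than the truncation property; see Proposition \ref{prop-gap}. For dot product kernels it is a matter of growth.

\begin{corollary}\label{cor-dot}
Let $k(x,x')=\kappa(\langle x,x'\rangle)$ on $\R^d$, where $\kappa(t)=\sum_{n\ge0}a_nt^n$ is entire and non-constant with $a_n\ge0$. Let $L$ be a margin loss and put
$$\tau=\liminf_{|x|\to\infty}\frac{\log k(x,x)}{|x|}\in[0,\infty].$$
\begin{itemize}
\item[(a)] If $\tau=0$, then $(S_n)$ is not qualitatively robust at any $P$ for which $f_P$ is non-constant.
\item[(b)] If $a_n\ge c^{n+1}/(n!)^2$ for some $c>0$ and all $n$, then $(S_n)$ is qualitatively robust at every compactly supported $P$.
\item[(c)] If all $a_n$ are positive and $a_n^2\ge a_{n-1}a_{n+1}$ for $n\ge1$, then $(S_n)$ is qualitatively robust at every compactly supported $P$ if and only if $\tau>0$.
\end{itemize}
\end{corollary}

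Part (a) applies to all non-constant polynomial kernels. For $a_n=(n!)^{-s}$, $s>0$, the condition in (c) holds exactly when $s\le2$.

For a bounded kernel and a Lipschitz loss, the maxbias is $O(\varepsilon)$; see Christmann and Steinwart (2007). For the exponential kernel, the maxbias curve starts at zero with infinite slope. This is why its robustness cannot be seen from the influence function.

\begin{proposition}\label{prop-bias}
Consider the exponential kernel on $\R^d$, a margin loss and a compactly supported $P$. There is a constant $C>0$ such that, for all small $\varepsilon>0$,
$$C^{-1}\sqrt\varepsilon\ \le\ b_P(\varepsilon)\ \le\ \sqrt\varepsilon\,\exp\Big(C\sqrt{\log(1/\varepsilon)}\Big).$$
\end{proposition}

\section{Conclusions}\label{sec-concl}

In classification, qualitative robustness of an SVM depends on how well the bounded functions in the RKHS approximate the others. It does not depend on $\lambda$ or on the choice of margin loss. The two standard unbounded kernels on $\R^d$ fall on opposite sides. With a polynomial kernel, an arbitrarily small contamination can move every non-constant SVM by a fixed amount. With the exponential kernel, the SVM is qualitatively robust everywhere, and the price of unboundedness is a maxbias of order $\varepsilon^{1/2+o(1)}$ at compactly supported distributions.

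All these statements are for fixed $\lambda$. For $\lambda_n\to0$, Hable and Christmann (2011) showed that qualitative robustness fails even for bounded kernels. We have not decided whether all kernels in Corollary \ref{cor-dot}(b) have the truncation property.

\section{Appendix}

Subsection \ref{sec-tools} provides three lemmas, Subsection \ref{sec-counter} states two counterexamples, and Subsection \ref{sec-proofs} contains the remaining proofs.

\subsection{Weak Convergence, Contamination and Duality}\label{sec-tools}

The proof of (a) below passes from weak to strong convergence in $H$ as in Hable and Christmann (2011). Part (b) is a version of Hampel's theorem; compare Cuevas (1988).

\begin{lemma}\label{lem-hampel}
Let $L$ be admissible.
\begin{itemize}
\item[(a)] If $P_m\to P$ weakly and $\limsup_mV(P_m)\le V(P)$, then $f_{P_m}\to f_P$ in $H$.
\item[(b)] Every $S_n$ is continuous. The sequence $(S_n)$ is qualitatively robust at $P$ if and only if $S$ is continuous at $P$, and then $b_P(\varepsilon)\to0$ as $\varepsilon\to0$.
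\item[(c)] If $V_b(P)=V(P)$, then $(S_n)$ is qualitatively robust at $P$.
\end{itemize}
\end{lemma}

\begin{pf}{Lemma \ref{lem-hampel}}
(a) The sequence $f_m=f_{P_m}$ is bounded, since $\lambda\|f_m\|^2\le V(P_m)$. It suffices to treat a subsequence which converges weakly to some $f\in H$. If $x_m\to x$, then $f_m(x_m)=\langle f_m,\Phi(x_m)\rangle\to f(x)$. Skorokhod's representation theorem and Fatou's lemma thus give $\liminf_m\Risk_{P_m}(f_m)\ge\Risk_P(f)$. Hence
$$V(P)\ge\limsup_mV(P_m)\ge\Risk_P(f)+\lambda\limsup_m\|f_m\|^2\ge F_P(f)\ge V(P).$$
So $f=f_P$ and $\|f_m\|\to\|f\|$, which gives strong convergence.

(b) Apply (a) to the empirical measures $P_m\to P$ of convergent data sets of size $n$. Its hypothesis holds because $F_{P_m}(f_P)\to V(P)$. Thus $S_n$ is continuous. Note that this argument does not use (\ref{adm}).

Let $\hat Q_n$ be the empirical measure of an i.i.d.\ sample from $Q$. Almost surely, $\hat Q_n\to Q$ weakly and $F_{\hat Q_n}(f_Q)\to V(Q)$. By (a), $S_n(Q^n)\to\delta_{f_Q}$. Letting $n\to\infty$ in the definition of qualitative robustness at $P$ therefore yields continuity of $S$ at $P$.

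Conversely, let $S$ be continuous at $P$, let $Q_m\to P$, and let $n_m$ be arbitrary. We must show $\dP(S_{n_m}(Q_m^{n_m}),S_{n_m}(P^{n_m}))\to0$. Passing to subsequences, we may assume that $n_m$ is constant or tends to infinity. In the first case, use the continuous mapping theorem. In the second case, the empirical measure of $n_m$ observations from $Q_m$ tends to $P$ in probability. This follows from Chebyshev's inequality, applied to countably many bounded continuous functions which generate the weak topology. Hence both laws tend to $\delta_{f_P}$. The statement on $b_P$ follows from $\dP((1-\varepsilon)P+\varepsilon Q,P)\le\varepsilon$.

(c) For $g\in H_b$, the function $L(x,y,g(x))$ is bounded and continuous. So $P_m\to P$ implies $\limsup_mV(P_m)\le V_b(P)$. Now apply (a) and (b).
\end{pf}

The next lemma says that a suitable contamination drives the SVM towards a bounded function. The exchange of minimum and supremum in its proof is the one used by Steinhardt, Koh and Liang (2017).

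\begin{lemma}\label{lem-minimax}
Let $L$ be admissible and two-sided. For every $P$ there are $g_\varepsilon\in H_b$, $0<\varepsilon<1$, with $\|g_\varepsilon-f_P\|\le b_P(\varepsilon)$ and $\lim_{\varepsilon\to0}F_P(g_\varepsilon)=V_b(P)$.
\end{lemma}

\begin{pf}{Lemma \ref{lem-minimax}}
Let $Q$ range over the finitely supported probability measures, and put $P_Q=(1-\varepsilon)P+\varepsilon Q$. The set
$$\mathcal C=\{f\in H:\ (1-\varepsilon)\Risk_P(f)+\lambda\|f\|^2\le M(0)\}$$
is convex, weakly compact, and contains every $f_{P_Q}$. For $f\in\mathcal C$, the quantity $F_{P_Q}(f)$ is finite, affine in $Q$, and convex and weakly lower semicontinuous in $f$. Under these hypotheses, the minimax theorem of Fan (1953) gives
$$v:=\sup_QV(P_Q)=\min_{f\in\mathcal C}\sup_QF_{P_Q}(f).$$
Let $g_\varepsilon$ attain the minimum. Taking $Q=\delta_{(x,y)}$ shows $\varepsilon L(x,y,g_\varepsilon(x))\le v\le M(0)$ for all $(x,y)$. As $L$ is two-sided, $g_\varepsilon$ is bounded. By (\ref{strong}), $\lambda\|g_\varepsilon-f_{P_Q}\|^2\le v-V(P_Q)$, which can be made arbitrarily small. Hence $\|g_\varepsilon-f_P\|\le b_P(\varepsilon)$. The last assertion follows from
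$$(1-\varepsilon)F_P(g_\varepsilon)\le v\le F_P(g)+\varepsilon M(\|g\|_\infty)\qquad\forall\,g\in H_b .$$
\end{pf}

A finite signed Borel measure $\nu$ on $\X$ and an $h\in H$ form a \emph{matching pair} if
$$\int g\,d\nu=\langle g,h\rangle\qquad\forall\,g\in H_b .$$
For $f\in H$, let $(f\nu)^\pm$ be the measures with densities $(f\,d\nu/d|\nu|)^\pm$ with respect to $|\nu|$. If $(f\nu)^-$ is finite, then $\int f\,d\nu\in(-\infty,\infty]$ is defined.

\begin{lemma}\label{lem-dual}
The following statements are equivalent.
\begin{itemize}
\item[(a)] $k$ has the truncation property.
\item[(b)] $\int f\,d\nu=\langle f,h\rangle$ for every matching pair $(\nu,h)$ and every $f\in H$ for which $(f\nu)^-$ is finite.
\item[(c)] Let $\mu$ be a finite Borel measure on $\X\times\Y$, let $f_0\in H$ and $\lambda>0$, and let $\ell(x,y,t)\ge0$ be measurable, convex in $t$, and satisfy (\ref{adm}). Then $\int\ell(x,y,f(x))\,d\mu+\lambda\|f-f_0\|^2$ has the same infimum over $f\in H_b$ as over $f\in H$.
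\end{itemize}
\end{lemma}

\begin{pf}{Lemma \ref{lem-dual}}
(a)$\Rightarrow$(b). Take $g_j$ from (\ref{trunc}) with $\mu=|\nu|$, and let $p_j(x)$ be the point of $I_f(x)$ nearest to $g_j(x)$. Then $p_j\to f$ pointwise and $\int p_j\,d\nu=\langle g_j,h\rangle+o(1)\to\langle f,h\rangle$. Put $s=d\nu/d|\nu|$. Since $(sp_j)^\pm\le(sf)^\pm$, Fatou's lemma gives $\int(sp_j)^\pm\,d|\nu|\to\int(sf)^\pm\,d|\nu|$. Subtracting yields (b).

(b)$\Rightarrow$(c). Let $B$ be the space of bounded Borel functions on $\X$ with the supremum norm. Put
$$A(\omega)=\int\ell(x,y,\omega(x))\,d\mu,\qquad\Psi(\omega,u)=A(\omega)+\lambda\|u-f_0\|^2,$$
and $v=\inf_{g\in H_b}\Psi(g,g)$. The function $(\omega,u)\mapsto\inf_{g\in H_b}\Psi(\omega+g,u+g)$ on $B\times H$ is convex, non-negative and bounded on bounded sets. It is therefore continuous and has a subgradient at $0$. It is constant on the subspace $\{(g,g):g\in H_b\}$, so the subgradient vanishes there. Hence there are $\nu\in B^*$ and $h\in H$ with $\nu(g)=\langle g,h\rangle$ on $H_b$ and
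\begin{equation}\label{cert}
\Psi(\omega,u)+\nu(\omega)-\langle u,h\rangle\ \ge\ v\qquad\forall\,(\omega,u)\in B\times H .
\end{equation}
Let $E_j\downarrow\emptyset$ be Borel sets. For every $t\in\R$ we have $A(t1_{E_j})\to A(0)$, so (\ref{cert}) gives $\liminf_jt\,\nu(1_{E_j})\ge v-\Psi(0,0)$. As $t$ is arbitrary, $\nu(1_{E_j})\to0$. Thus $\nu$ is a finite signed measure, and $(\nu,h)$ is a matching pair.

Let $f\in H$ with $A(f)<\infty$. Insert $u=0$ and $\omega=f1_E$ in (\ref{cert}), where $E=\{f\,d\nu/d|\nu|<0,\ |f|\le j\}$. Since $A(\omega)\le A(f)+A(0)$ for all $j$, the measure $(f\nu)^-$ is finite. By (b), $f$ is $|\nu|$-integrable and $\int f\,d\nu=\langle f,h\rangle$. Now insert $u=f$ and $\omega=f1_{\{|f|\le j\}}$ and let $j\to\infty$. This gives $\Psi(f,f)\ge v$.

(c)$\Rightarrow$(a). Take $f_0=f$, $\ell(x,y,t)=\dist(t,I_f(x))\le|t|$, and a measure with the given marginal on $\X$. The infimum over $H$ is zero.
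\end{pf}

\subsection{Two Counterexamples}\label{sec-counter}

The first counterexample shows that the truncation property in Theorem \ref{thm-main} cannot be replaced by density of $H_b$.

\begin{proposition}\label{prop-gap}
There is a kernel on a countable discrete space such that, for every margin loss and every $\lambda>0$, $(S_n)$ is qualitatively robust at every compactly supported $P$, but not at every $P$.
\end{proposition}

The second one shows that condition (\ref{adm}) cannot be omitted.

\begin{proposition}\label{prop-regr}
Let $\Y=\R$ and $L(x,y,t)=\psi(y-t)$, where $\psi\ge0$ is convex and non-constant. Let $k\not\equiv0$ be continuous. If $k$ is unbounded or $\psi$ is not Lipschitz continuous, then $(S_n)$ is not qualitatively robust at any $P$.
\end{proposition}

\subsection{Proofs}\label{sec-proofs}

We begin with Theorem \ref{thm-local}, since it is used in the proof of Theorem \ref{thm-main}.

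\begin{pf}{Theorem \ref{thm-local}}
Part (a) follows from Lemma \ref{lem-minimax}. Together with Lemma \ref{lem-hampel}(b), it gives necessity in (b). A finite, convex, lower semicontinuous function on a Hilbert space is continuous. So, in (b), $f_P\in\overline{H_b}$ implies $V_b(P)=V(P)$, and Lemma \ref{lem-hampel}(c) applies.

Sufficiency in (c) follows from (b). For necessity, let $\Phi(x)\ne0$ and $P=\delta_{(x,1)}$. Then $f_P$ is a multiple of $\Phi(x)$, and it is non-zero because $\varphi'(0)\ne0$. By (b), $\overline{H_b}$ contains every $\Phi(x)$ and hence equals $H$.
\end{pf}

\begin{pf}{Theorem \ref{thm-main}}
If (a) holds, Lemma \ref{lem-dual} gives $V_b(P)=V(P)$ for all $P$, and Lemma \ref{lem-hampel}(c) gives (b). Clearly (b) implies (c).

Assume (c), and suppose that Lemma \ref{lem-dual}(b) fails for some $f$ and $(\nu,h)$. Part 1 turns $\nu$ into a family of distributions $P_c$. Parts 2 and 3 derive contradictory bounds on $V(P_c)$.

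\Part{1} Multiplying $f$ by a constant, we may assume
\begin{equation}\label{defect}
\int f\,d\nu-\langle f,h\rangle>2 .
\end{equation}
(A negative constant is needed only if $f$ is $|\nu|$-integrable.) Neither (\ref{defect}) nor the finiteness of $(f\nu)^-$ is affected if we add an element of $H_b$ to $f$. The same is true if we subtract a matching pair of finite sums $(\sum_ic_i\delta_{x_i},\sum_ic_i\Phi(x_i))$ from $(\nu,h)$. Fix $x_0\in\X$. By Theorem \ref{thm-local}(c), $H_b$ is dense, so the first operation achieves $f(x_0)=0$. The second then achieves $\|h\|\le1/(8\|f\|)$. In particular, $\int f\,d\nu>1$.

Let $m=|\nu|(\X)$ and, for $0<c\le1/(2m)$,
$$N=\nu^+\otimes\delta_1+\nu^-\otimes\delta_{-1},\quad P_0=\tfrac12(\delta_{(x_0,1)}+\delta_{(x_0,-1)}),\quad P_c=(1-cm)P_0+cN .$$
By convexity, $r(u):=\Risk_{P_0}(u)-\varphi(0)\ge0$. We have $F_{P_c}-\varphi(0)=J+cG$, where
$$J(u)=r(u)+\lambda\|u\|^2,\qquad G(u)=\int\big(\varphi(yu(x))-\varphi(0)\big)\,dN-m\,r(u).$$
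Here $J$ is continuous, $G$ is lower semicontinuous, and $G(0)=0$. Write $f_c=f_{P_c}$ and
$$v(c)=\min_{u\in H}\big(J(u)/c+G(u)\big)=J(f_c)/c+G(f_c).$$

\Part{2} For $g\in H_b$, the relations $\varphi(t)-\varphi(0)\ge-at$ and $\int yg\,dN=\langle g,h\rangle$ give
$$F_{P_c}(g)-\varphi(0)\ \ge\ \tfrac12J(g)-ca\|h\|\sqrt{J(g)/\lambda}.$$
Insert the functions $g_\varepsilon$ of Lemma \ref{lem-minimax} for $P_c$ and let $\varepsilon\to0$. The left side tends to $V_b(P_c)-\varphi(0)\le0$. Robustness at $P_c$ implies $g_\varepsilon\to f_c$. Therefore
$$J(f_c)\le\beta c^2,\qquad\beta:=4a^2\|h\|^2/\lambda .$$
Using $f_c$ as a competitor, we get $v(c/2)\le v(c)+J(f_c)/c\le v(c)+\beta c$. By iteration, $v(2^{-j}c)\le v(c)+2\beta c$ for all $j$. Moreover, $f_c\to0$ as $c\to0$, so $\liminf_{c\to0}v(c)\ge G(0)=0$. Thus, for every $c$,
\begin{equation}\label{lower}
\frac{v(c)}c\ \ge\ -2\beta\ \ge\ -\frac{a^2}{8\lambda\|f\|^2}.
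\end{equation}

\Part{3} As $t\downarrow0$, the quotient $(\varphi(tyf(x))-\varphi(0))/t$ decreases to $-ayf(x)$. It is bounded above by $|\varphi|_1(yf(x))^-$, which is $N$-integrable because $(f\nu)^-$ is finite. Since $r(tf)=0$, monotone convergence gives $G(tf)/t\to-a\int f\,d\nu<-a$. The competitor $csf$ with $s=a/(2\lambda\|f\|^2)$ now yields
$$\limsup_{c\to0}\frac{v(c)}c\ \le\ \lambda s^2\|f\|^2-as=-\frac{a^2}{4\lambda\|f\|^2}.$$
This contradicts (\ref{lower}).
\end{pf}

\begin{pf}{Theorem \ref{thm-exp}}
We verify Lemma \ref{lem-dual}(b) by damping $\nu$ with the weight $w_t(x)=e^{-t|x|^2/2}$. For $t\ge1$ the required identity is easy, and the task is to reach $t=0$. Part 1 bounds the effect of the damping for finitely supported measures. Part 2 transfers these bounds to matching pairs. Part 3 shows that the dependence on $t$ is analytic, and Part 4 continues the identity down to $t=0$.

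By rescaling, we may assume $\gamma=1$. For a power series $u=\sum_\alpha u_\alpha x^\alpha$ and $\rho\ge1$, put $\|u\|_\rho^2=\sum_\alpha\rho^{|\alpha|}\alpha!\,u_\alpha^2$. Then $H$ consists of the series with $\|u\|=\|u\|_1<\infty$. For a finite signed measure $\sigma$ and $t>0$, let $h_t^\sigma$ be the power series with coefficients $\frac1{\alpha!}\int x^\alpha w_t\,d\sigma$.

\Part{1} Let $\sigma\ne0$ be finitely supported with $|\sigma|(\R^d)\le1$ and $\|\int\Phi\,d\sigma\|\le1$. We claim that
\begin{align}
\|h_t^\sigma\|&\le e^{d/4}&&\text{for }0<t\le1/4,\label{est1}\\
\|h_t^\sigma\|_{\rho(t)}&\le C(t)&&\text{for }t>0,\label{est2}
\end{align}
where $\rho(t)>1$ and $C(t)<\infty$ do not depend on $\sigma$. For $0\le\theta<\pi/2$, define
$$K_\theta(x,x')=(\cos\theta)^{-d/2}\exp\Big(\frac{\langle x,x'\rangle}{\cos\theta}-\frac{\tan\theta}2\big(|x|^2+|x'|^2\big)\Big).$$
These kernels come from the oscillator semigroup; see Folland (1989, Chapter 5). Mehler's formula for Hermite polynomials states that, for $p,q\in[0,1)$ and $\xi,\zeta\in\R^d$,
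$$\big\langle w_pe^{\langle\xi,\cdot\rangle},w_qe^{\langle\zeta,\cdot\rangle}\big\rangle=(1-pq)^{-d/2}\exp\frac{2\langle\xi,\zeta\rangle-q|\xi|^2-p|\zeta|^2}{2(1-pq)} .$$
Take $p=\tan\theta$, $q=\tan\theta'$, $\xi=x/\cos\theta$ and $\zeta=x'/\cos\theta'$. The addition theorems for cosine and tangent give
\begin{equation}\label{semigroup}
\langle K_\theta(\cdot,x),K_{\theta'}(\cdot,x')\rangle=K_{\theta+\theta'}(x,x'),\qquad0\le\theta,\theta'<\pi/4 .
\end{equation}
For $t\ge0$, consider the smooth function
\begin{equation}\label{energy}
E(t,\theta)=\iint K_\theta(x,x')w_t(x)w_t(x')\,d\sigma\,d\sigma=(\cos\theta)^{-d/2}\|h^\sigma_{t+\tan\theta}\|^2_{1/\cos\theta}.
\end{equation}
It is positive, since a non-zero finitely supported measure has a non-zero moment. By (\ref{semigroup}) and the Cauchy--Schwarz inequality, $E(t,\theta+\theta')^2\le E(t,2\theta)E(t,2\theta')$. Hence $\log E(t,\cdot)$ is convex on $[0,\pi/2)$. Direct differentiation shows $\partial_\theta E(t,0)=\partial_tE(t,0)$.

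For $0<t\le1/4$, let $\theta_t=\pi/2-2\arctan t>1$. Then $\cos\theta_t=2t/(1+t^2)\ge t$ and $t+\tan\theta_t=1/\cos\theta_t$. At $\theta=\theta_t$, the integrand in (\ref{energy}) is therefore the \emph{bounded} Gaussian kernel
$$(\cos\theta_t)^{-d/2}\exp\big(-|x-x'|^2/(2\cos\theta_t)\big),$$
and so $E(t,\theta_t)\le t^{-d/2}$. Whenever $E(t,0)\ge1$, convexity yields
$$\partial_t\log E(t,0)=\partial_\theta\log E(t,0)\le\frac{\log E(t,\theta_t)-\log E(t,0)}{\theta_t}\le\frac d2\log\frac1t .$$
Since $E(0,0)\le1$ and $\int_0^1\log(1/t)\,dt=1$, we obtain $E(t,0)\le e^{d/2}$. This is (\ref{est1}).

Given any $t>0$, choose $0<s<\min\{t,1/4\}$ so small that $\theta:=\arctan(t-s)\le\theta_s$. By convexity, $E(s,\theta)\le\max\{e^{d/2},s^{-d/2}\}$. In view of (\ref{energy}), this gives (\ref{est2}) with $\rho(t)=1/\cos\theta$.

\Part{2} Let $(\nu,h)$ be a matching pair, scaled so that $|\nu|(\R^d)\le1$ and $\|h\|\le1$. We show that (\ref{est1}) and (\ref{est2}) also hold for $h_t:=h_t^\nu$. Write either bound as $\|h_t^\sigma\|_\rho\le C$. Let $p=\sum_\alpha p_\alpha x^\alpha$ be a polynomial with $\sum_\alpha\rho^{-|\alpha|}\alpha!\,p_\alpha^2\le1$. By the Cauchy--Schwarz inequality and homogeneity,
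$$\Big|\int pw_t\,d\sigma\Big|\le C\max\Big\{\Big\|\int\Phi\,d\sigma\Big\|,\ |\sigma|(\R^d)\Big\}$$
for all finitely supported $\sigma$. By the Hahn--Banach theorem, the functional $(\int\Phi\,d\sigma,\sigma)\mapsto\int pw_t\,d\sigma$ extends, with the same bound, to the product of $H$ and the $\ell_1$-space over the set $\R^d$. Evaluation at Dirac measures gives
$$pw_t=u+\omega,\qquad u\in H,\qquad\|u\|+\|\omega\|_\infty\le C .$$
The function $pw_t$ is bounded and continuous. Hence $u\in H_b$ and $\omega$ is continuous, so that
$$\Big|\int pw_t\,d\nu\Big|=\Big|\langle u,h\rangle+\int\omega\,d\nu\Big|\le C .$$
Taking the supremum over $p$ gives $\|h_t\|_\rho\le C$.

\Part{3} Let $\Delta$ be the Laplacian. For $|s|<t$, expanding $w_{t-s}=w_te^{s|x|^2/2}$ gives, coefficient by coefficient,
\begin{equation}\label{series}
h_{t-s}=\sum_{j\ge0}\frac{(s/2)^j}{j!}\,\Delta^jh_t .
\end{equation}
A homogeneous polynomial $q$ of degree $n$ satisfies $\|\partial_iq\|^2\le n\|q\|^2$, and thus $\|\Delta^jq\|\le(dn)^j\|q\|$. Different degrees are orthogonal, and $n^j\le j!\,(2/\log\rho)^j\rho^{n/2}$ for $\rho=\rho(t)$. Hence
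$$\|\Delta^jh_t\|\le j!\,(2d/\log\rho)^j\,\|h_t\|_\rho .$$
By (\ref{est2}), the series (\ref{series}) converges in $H$ for small $|s|$. So $t\mapsto h_t\in H$ is real analytic on $(0,\infty)$.

Next, let $g$ be one of the functions $\cos\langle\xi,\cdot\rangle$ or $\sin\langle\xi,\cdot\rangle$, $\xi\in\R^d$. These belong to $H_b$, and termwise integration shows
$$\langle g,h_t\rangle=\int gw_t\,d\nu\ \longrightarrow\ \int g\,d\nu=\langle g,h\rangle\qquad(t\downarrow0).$$
They span a dense subspace: if $u\in H$ is orthogonal to all of them, then $u(i\xi)=0$ for all $\xi$, so $u=0$. Together with (\ref{est1}), this proves that $h_t\to h$ weakly as $t\downarrow0$.

\Part{4} Let $f\in H$ be such that $(f\nu)^-$ is finite. For $t\ge1$, the map $w_t\Phi$ is bounded, and $h_t$ is the Bochner integral $\int w_t\Phi\,d\nu$. Hence
\begin{equation}\label{laplace}
\int w_t\,d(f\nu)^+=\langle f,h_t\rangle+\int w_t\,d(f\nu)^-
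\end{equation}
for $t\ge1$. The right side is real analytic on $(0,\infty)$. The left side is the Laplace transform of a positive, locally finite measure on $[0,\infty)$, with abscissa of convergence $t_0\le1$. By the identity theorem, (\ref{laplace}) holds for all $t>\max\{t_0,0\}$. Landau's theorem (Widder, 1941, Chapter II, Theorem 5b) says that a finite abscissa of convergence is a singular point of such a transform. Therefore $t_0\le0$, and (\ref{laplace}) holds for all $t>0$. Letting $t\downarrow0$, monotone convergence and Part 3 give $\int f\,d\nu=\langle f,h\rangle$.
\end{pf}

\begin{pf}{Corollary \ref{cor-dot}}
The space $H$ is the orthogonal sum of the RKHSs of the kernels $a_n\langle x,x'\rangle^n$. So every $f\in H$ is a sum of homogeneous polynomials $q_n$ with $|q_n(x)|\le\|q_n\|\sqrt{a_n}\,|x|^n$.

(a) Let $f\in H_b$ and let $e$ be a unit vector. The function $U(z)=\sum_nq_n(e)z^n$ is entire, bounded on $\R$, and satisfies $|U(z)|^2\le\|f\|^2\kappa(|z|^2)$. We use the Phragm\'en--Lindel\"of argument. In the upper or lower half-disc of radius $r$, the arc has harmonic measure $O(1/r)$ at a fixed point $z$. As $\log^+|U|$ is subharmonic,
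$$\log^+|U(z)|\le\log^+\|f\|_\infty+O\big((1+\log^+\kappa(r^2))/r\big).$$
Since $\tau=0$, the last term tends to zero along a sequence $r\to\infty$. By Liouville's theorem, $U$ is constant. Thus $H_b$ contains only constant functions, and Theorem \ref{thm-local}(a) and Lemma \ref{lem-hampel}(b) give the assertion.

(b) We have $\|\langle\xi,\cdot\rangle^n\|^2=|\xi|^{2n}/a_n$. Hence $\cos\langle\xi,\cdot\rangle$ and $\sin\langle\xi,\cdot\rangle$ belong to $H_b$ for $|\xi|^2<c$. If $f$ is orthogonal to all of them, then $\sum_ni^nq_n(\xi)/(n!\,a_n)=0$ for these $\xi$, and all $q_n$ vanish. So $H_b$ is dense, and Theorem \ref{thm-local}(c) applies.

(c) If $\tau=0$, then $H_b$ is not dense, by the proof of (a). If $\tau>0$, there is a $c>0$ with $\kappa(r^2)\ge ce^{cr}$ for all $r\ge0$. Given $n$, take $r^2=a_n/a_{n+1}$. By log-concavity, $a_nr^{2n}=\max_ja_jr^{2j}$. Therefore
$$\tfrac43\,a_nr^{2n}\ \ge\ \kappa(r^2/4)\ \ge\ c\,\frac{(cr/2)^{2n}}{(2n)!}\ \ge\ c\,\frac{(cr/4)^{2n}}{(n!)^2},$$
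and (b) applies.
\end{pf}

\begin{pf}{Proposition \ref{prop-bias}}
Let $\gamma=1$, and let the inputs under $P$ lie in the ball $B_R=\{|x|\le R\}$. The constants $C$ below do not depend on $\varepsilon$ or $T$. Comparing $f_P$ with $f_P+tu$ as $t\to0$ gives
\begin{equation}\label{opt}
2\lambda|\langle f_P,u\rangle|\le|\varphi|_1\sup_{B_R}|u|\qquad\forall\,u\in H .
\end{equation}
By the Hahn--Banach and Riesz theorems, $f_P=\int\Phi\,d\sigma$ for a finite signed measure $\sigma$ on $B_R$.

\emph{Upper bound.} If $f=f_{(1-\varepsilon)P+\varepsilon Q}$ and $g\in H_b$, then $(1-\varepsilon)F_P(f)\le F_P(g)+\varepsilon M(\|g\|_\infty)$. By (\ref{strong}),
\begin{equation}\label{biasbound}
(1-\varepsilon)\lambda\,b_P(\varepsilon)^2\le F_P(g)-V(P)+2\varepsilon M(\|g\|_\infty).
\end{equation}
The functions $\Gamma_x(s)=(2/\pi)^{d/4}\exp(|x|^2/2-|x-s|^2)$ satisfy $\int\Gamma_x\Gamma_{x'}\,ds=k(x,x')$ and $\Gamma_x(s)\le e^{|s|^2}$. So the Bargmann transform, which maps $v$ to $x\mapsto\int v\,\Gamma_x\,ds$, is a contraction from $L_2(\R^d)$ to $H$. It maps $v=\int\Gamma_x\,\sigma(dx)$ to $f_P$, and $|v(s)|\le Ce^{-|s|^2+2R|s|}$. Let $g$ be the image of $v1_{\{|s|\le T\}}$. Then
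$$\|g-f_P\|\le Ce^{-T^2/2},\qquad\|g\|_\infty\le CT^de^{2RT}.$$
Now $F_P$ is Lipschitz continuous on bounded sets, and $M(r)\le\varphi(0)+|\varphi|_1r$. The choice $T^2=2\log(1/\varepsilon)$ in (\ref{biasbound}) gives the upper bound.

\emph{Lower bound.} Choose $x$ with $|x|^2=\log(1/\varepsilon)$, so that $\|\Phi(x)\|=\varepsilon^{-1/2}$. Let $u$ be the sum of the homogeneous parts of $\Phi(x)$ of degree at least $|x|^2/2$, normalized to $\|u\|=1$. Then $\varepsilon u(x)^2$ is the probability that a Poisson variable with mean $|x|^2$ is at least $|x|^2/2$. For small $\varepsilon$ we thus have
$$u(x)\ge\tfrac12\varepsilon^{-1/2},\qquad\sup_{B_R}|u|^2\le\sum_{n\ge|x|^2/2}\frac{R^{2n}}{n!}=o(\varepsilon).$$
Choose $y$ with $yf_P(x)\le0$. Let $f$ be the SVM for $(1-\varepsilon)P+\varepsilon\delta_{(x,y)}$, and put $b=\|f-f_P\|$. There is a $t_0>0$ such that the right derivative of $\varphi$ is at most $-a/2$ on $(-\infty,t_0]$. If $b>t_0\sqrt\varepsilon$, we are done. Otherwise $yf(x)\le t_0$. The derivative of the contaminated objective at $f$ in direction $yu$ is non-negative. With (\ref{opt}), this gives
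$$0\le|\varphi|_1\sup_{B_R}|u|-\frac{a\varepsilon}2u(x)+2\lambda\big(b+|\langle f_P,u\rangle|\big)\le2\lambda b-\frac a4\sqrt\varepsilon+o(\sqrt\varepsilon),$$
which proves the lower bound.
\end{pf}

\begin{pf}{Proposition \ref{prop-gap}}
Let $\X=\{1,2,\dots\}\times\{0,1\}$. For $c=(c_0,c_1,\dots)\in\ell_2$, define
$$u_c(j,0)=j(c_0-c_1-\dots-c_j),\qquad u_c(j,1)=2^jc_j .$$
These functions form an RKHS with $\|u_c\|=\|c\|_{\ell_2}$. Let $e_0,e_1,\dots$ be the unit vectors. The functions $u_{e_0+e_j}$, $j\ge1$, are bounded and have trivial orthogonal complement, so $H_b$ is dense. If $u_c$ is bounded, then $c_0=\sum_{j\ge1}c_j$. Hence $\nu=\sum_j2^{-j}\delta_{(j,1)}$ and $h=u_{e_0}$ form a matching pair. But $h$ vanishes on the support of $\nu$, while $\langle h,h\rangle=1$. By Lemma \ref{lem-dual}, the truncation property fails. The assertion follows from Theorems \ref{thm-main} and \ref{thm-local}(c).
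\end{pf}

\begin{pf}{Proposition \ref{prop-regr}}
The estimators $S_n$ are continuous, as noted in the proof of Lemma \ref{lem-hampel}. After a reflection, we may assume that the right derivative $\psi'_+(r)$ tends to the Lipschitz constant $|\psi|_1\in(0,\infty]$ as $r\to\infty$. By assumption, there are $x_j$ and $r_j$ with $\psi'_+(r_j)\|\Phi(x_j)\|\ge j$. Put $z_j=(x_j,\,r_j+j\|\Phi(x_j)\|)$. If $\|f\|\le j-1$, then adding the unit vector $\Phi(x_j)/\|\Phi(x_j)\|$ to $f$ lowers the loss at $z_j$ by at least $j$.

Fix $P$, $\varepsilon\in(0,1)$, and $n$ with $(1-\varepsilon)^n\le1/4$. Generate a sample from $Q_j=(1-\varepsilon)P+\varepsilon\delta_{z_j}$ by drawing $n$ points from $P$ and replacing each by $z_j$ independently with probability $\varepsilon$. Use the same random choices for all $j$. With probability at least $3/4$, some point is replaced. In that event, the norm of the SVM tends to infinity with $j$. Indeed, along a bounded subsequence, the above step would lower (\ref{svm}) by at least $j/n-O(1)$, contradicting minimality. Since $S_n(P^n)$ is tight, $\dP(S_n(Q_j^n),S_n(P^n))\ge1/2$ for large $j$, although $\dP(Q_j,P)\le\varepsilon$.
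\end{pf}

\section*{References}
\begin{description}\small
\item Christmann, A. and Steinwart, I. (2004). On robustness properties of convex risk minimization methods for pattern recognition. \emph{J. Mach. Learn. Res.} 5, 1007--1034.
\item Christmann, A. and Steinwart, I. (2007). Consistency and robustness of kernel-based regression in convex risk minimization. \emph{Bernoulli} 13, 799--819.
\item Christmann, A. and Zhou, D.-X. (2016). On the robustness of regularized pairwise learning methods based on kernels. \emph{J. Complexity} 37, 1--33.
\item Cuevas, A. (1988). Qualitative robustness in abstract inference. \emph{J. Statist. Plann. Inference} 18, 277--289.
\item Fan, K. (1953). Minimax theorems. \emph{Proc. Nat. Acad. Sci. USA} 39, 42--47.
\item Folland, G.\,B. (1989). \emph{Harmonic Analysis in Phase Space}. Princeton University Press.
\item Guo, S., Xu, H. and Zhang, L. (2023). Statistical robustness of empirical risks in machine learning. \emph{J. Mach. Learn. Res.} 24; arXiv:2005.08458.
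\item Hable, R. and Christmann, A. (2011). On qualitative robustness of support vector machines. \emph{J. Multivariate Anal.} 102, 993--1007; arXiv:0912.0874.
\item Hampel, F.\,R. (1971). A general qualitative definition of robustness. \emph{Ann. Math. Statist.} 42, 1887--1896.
\item K\"ohler, H. and Christmann, A. (2022). Total stability of SVMs and localized SVMs. \emph{J. Mach. Learn. Res.} 23; arXiv:2101.12678.
\item Lu, Y., Kamath, G. and Yu, Y. (2023). Exploring the limits of model-targeted indiscriminate data poisoning attacks. \emph{Proc. ICML}; arXiv:2303.03592.
\item Steinhardt, J., Koh, P.\,W. and Liang, P. (2017). Certified defenses for data poisoning attacks. \emph{Adv. Neural Inf. Process. Syst.} 30; arXiv:1706.03691.
\item Widder, D.\,V. (1941). \emph{The Laplace Transform}. Princeton University Press.
\item Zhang, S., Xu, H. and Sun, H. (2024). Statistical robustness of kernel learning estimator with respect to data perturbation. arXiv:2406.10555.
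\end{description}

\end{document}
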